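\documentclass[11pt]{article}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Functions Determined by Their Degree-$d$ Chow Parameters\\ Are Close to Degree-$d$ PTFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
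By Chow's theorem, a degree-$d$ polynomial threshold function (PTF) on $\bn$ shares its Fourier coefficients of degree at most $d$ with no other Boolean function. The converse has long been known to be false. We prove that it is nearly true. For fixed $d$, every Boolean function with this uniqueness property agrees with a degree-$d$ PTF on all but a $2^{-n^{\Omega(1)}}$ fraction of the cube. For $d\ge3$ this is optimal up to the exponent of $n$. We also count the Boolean functions that have the same degree-$d$ Chow parameters as an arbitrary $f$. There are $2^{(\cL_d(f)-o(1))2^n}$ of them, where $\cL_d(f)$ is the optimal loss of degree-$d$ logistic regression on $f$.

The main ingredient is an extension theorem for arbitrary subsets of the cube. After a set of measure $\eta$ is discarded, any function that satisfies the short integer relations of degree-$d$ polynomials extends to a degree-$d$ polynomial of controlled size. All bounds are quasi-polynomial in $n/\eta$. This gives a local limit estimate on sets with no symmetry or pseudorandomness.
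\end{abstract}

\section{Introduction}

We study which Boolean functions can be identified from their low-degree Fourier coefficients, and how many candidates remain when identification fails.

\subsection{Background}

A \emph{degree-$d$ PTF} is a function $\sign(p(x))$ on $\bn$, where $p$ is a real polynomial of degree at most $d$ and $\sign(0)=1$.

\begin{definition}
The \emph{degree-$d$ Chow parameters} of $f:\bn\to\R$ are the numbers $\widehat f(S)=\E_x[f(x)\chi_S(x)]$ for $|S|\le d$, where $\chi_S(x)=\prod_{i\in S}x_i$. For Boolean $f:\bn\to\bits$, let $[f]_d$ be the set of Boolean functions with the same degree-$d$ Chow parameters as $f$. Let $\eps_d(f)$ be the minimum of $\Pr_x[f(x)\ne f_0(x)]$ over degree-$d$ PTFs $f_0$.
\end{definition}

Chow~\cite{Chow} for $d=1$, and Bruck~\cite{Bruck} in general, showed that $[f]_d=\{f\}$ when $\eps_d(f)=0$. Diakonikolas and Kane made this robust, extending work on $d=1$ in~\cite{Gol,OS,DDFS}.

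\begin{theorem}[\cite{DK}]\label{thm:DK}
For every $d$ and $\eps>0$ there is $\kappa(\eps,d)>0$, independent of $n$, with the following property. If $f_0$ is a degree-$d$ PTF, $g:\bn\to[-1,1]$, and their degree-$d$ Chow parameters are within Euclidean distance $\kappa(\eps,d)$, then $\E|f_0-g|\le\eps$.
\end{theorem}

Among $[-1,1]$-valued functions, Chow's theorem has an exact converse by linear programming duality. Among Boolean functions it does not, even for $d=1$~\cite{Win}. The reason is integrality: a linear system can have many solutions in $[-1,1]^{2^n}$ and only one in $\bits^{2^n}$. We ask how large this effect can be.

\medskip
\noindent\textbf{Question.} If $[f]_d=\{f\}$, must $f$ be close to a degree-$d$ PTF? More generally, what determines the size of $[f]_d$?

\subsection{Our Results}

Our main result answers the first question positively.

\begin{theorem}[Main Result]\label{thm:main}
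For every $d\ge1$ there is $c>0$ such that the following holds for all large $n$. If $f:\bn\to\bits$ and $[f]_d=\{f\}$, then $\eps_d(f)<2^{-n^c}$. In fact, if $\eps_d(f)\ge 2^{-n^c}$, then $|[f]_d|\ge 2^{2^{0.99n}}$.
\end{theorem}

We know of no earlier bound that tends to zero, even for $d=1$. The proof does not use Theorem~\ref{thm:DK}, for which \cite{DK} gives Ackermann-type bounds. Our exponent $c$ is small, but for $d\ge3$ a stretched exponential is the correct form.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every fixed $d\ge2$ and all large $n$, there is $f:\bn\to\bits$ with $[f]_d=\{f\}$ and $\eps_d(f)\ge 2^{-O((n/\log n)^{1/(d-1)})}$.
\end{theorem}

\paragraph{Counting.} The answer to the second question is the optimal logistic loss
\[
\cL_d(f)=\inf_{\deg p\le d}\ \E_x\big[\log_2\big(1+e^{-f(x)p(x)}\big)\big].
\]

\begin{theorem}[Number of Functions with Given Chow Parameters]\label{thm:count}
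Fix $d\ge1$. Uniformly over all $f:\bn\to\bits$, as $n\to\infty$,
\[
\cL_d(f)-o(1)\ \le\ 2^{-n}\log_2|[f]_d|\ \le\ \cL_d(f).
\]
\end{theorem}

The upper bound is the standard maximum entropy bound. The new part is that it is attained for every $f$, including those whose Chow parameters lie on or near the boundary of the feasible region. Here we do use Theorem~\ref{thm:DK}, and the $o(1)$ term inherits its rate.

\begin{corollary}\label{cor:count}
For fixed $d$, every Boolean $f$ has $|[f]_d|\ge 2^{(\eps_d(f)-o(1))2^n}$. A sequence $f_n:\bn\to\bits$ satisfies $|[f_n]_d|=2^{o(2^n)}$ if and only if $\eps_d(f_n)\to0$.
\end{corollary}

\paragraph{An Extension Theorem.} A \emph{(degree-$d$) relation} on $X\subseteq\bn$ is a vector $a\in\R^X$ with $\sum_x a_xp(x)=0$ for all $p$ of degree at most $d$. Its \emph{length} is $\sum_x|a_x|$. A function $u:X\to\R$ \emph{satisfies} it if $\sum_xa_xu(x)=0$. Thus $u$ extends to a polynomial of degree at most $d$ exactly when it satisfies every relation. By Cramer's rule it suffices to check integer relations of length $\exp(O(n^d\log n))$. We show that much shorter ones suffice once a few points are removed.

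\begin{theorem}[Extension Theorem]\label{thm:ext}
For every $d\ge1$ there is $C$ such that the following holds. Let $n\ge2$, $0<\eta<1/2$ and $W=\exp(\log^C(n/\eta))$. Every $X\subseteq\bn$ has a subset $X'$ with $|X\setminus X'|\le\eta2^n$ and the following property. If $u:X'\to\R$ satisfies all integer relations on $X'$ of length at most $W$, then $u$ is the restriction of a polynomial $p$ of degree at most $d$ with $\max_{\bn}|p|\le W\max_{X'}|u|$.
\end{theorem}

\subsection{Related and Prior Work}

The gap between uniqueness and separability also occurs in discrete tomography~\cite{FLRS}. Vershynin~\cite{Ver}, Chen~\cite{Chen} and Anthony~\cite{Ant} study $[f]_d$ for a \emph{random} $f$, where uniqueness sets in near $d=n/2$. The last two papers obtain non-uniqueness by counting the possible Chow vectors. That argument applies to most functions, but not to a prescribed one.

Our local limit argument follows the Fourier method of Barvinok and Hartigan~\cite{BH}, who count integer points using maximum entropy distributions, and of Kuperberg, Lovett and Peled~\cite{KLP}, who construct designs. The latter assume a transitive symmetry group and a local decoding property. Theorem~\ref{thm:ext} replaces these assumptions in our setting.

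Local-to-global theorems for polynomials are known on the whole cube~\cite{BSS}, on slices~\cite{ABSSW}, and on Gowers-uniform subsets of finite vector spaces~\cite{KZ}. Our domain is arbitrary. We use several tools from this literature. Random minors, their sampling property, the minor spanned by a minor and a point, and iterated error reduction all appear in the local correction algorithms of Amireddy et al.~\cite{ABPSS}. The test in Lemma~\ref{lem:glue} is a variant of the direct sum tests of~\cite{DG,BP}.

Two of our steps are modeled on~\cite{DK}. One turns the near-zeros of a polynomial into exact zeros, an idea that goes back to~\cite{Gol,DDFS} for $d=1$. The other is their effective form of Hilbert's basis theorem. Their bounds are independent of $n$, but are respectively doubly exponential and polynomial in $1/\eta$. We need bounds that remain useful at $\eta=2^{-n^c}$, and we can afford a mild dependence on $n$.

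\subsection{Our Techniques}

Let $\varphi(x)=(\chi_S(x))_{|S|\le d}$. Flipping $f$ on a set $U$ preserves its Chow parameters exactly when $\sum_{x\in U}f(x)\varphi(x)=0$. We look for a set $X$ and a fractional solution $\lambda$ on $X$ that stays away from $0$ and $1$. We then put each $x\in X$ in $U$ independently with probability $\lambda(x)$.

The probability of success is a Fourier integral. To estimate it, we must show that a polynomial which is nearly integral on $X$ is close to one which is exactly integral on $X$. The fractional part of such a polynomial satisfies every short integer relation, so Theorem~\ref{thm:ext} applies. The same theorem gives $X$ and $\lambda$. If there is no suitable $\lambda$, some polynomial almost separates $f$. We round it to vanish where it is small, and recurse on that set. If the recursion ends with the empty set, then $f$ is close to a PTF.

To prove Theorem~\ref{thm:ext}, we restrict to \emph{minors}, which are small cubes obtained by identifying variables up to sign. On each minor, $u$ agrees with a polynomial. These polynomials need not be unique, since $X$ may satisfy many equations. We remove the equations one degree at a time, as in the lifting of equations from generic linear sections in commutative algebra~\cite{Green}. If uniqueness holds in degree $j-1$, then a degree-$j$ equation is determined by its values on one small minor. This bounds the number of new equations, and it also lets us glue local equations into global ones. After the new equations are removed, uniqueness holds in degree $j$. Each degree costs only a polynomial increase in the dimension of the minors.

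\subsection{Organization}

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:ext} proves Theorem~\ref{thm:ext}. Section~\ref{sec:apps} proves Theorems~\ref{thm:main}, \ref{thm:count} and~\ref{thm:lower}, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We fix $d\ge1$, and implied constants may depend on $d$. Logarithms are natural unless a base is shown. We write $\mu$ for uniform measure, $\cP_j$ for the multilinear polynomials of degree at most $j$, and $D=\dim\cP_d$. Throughout,
\[
h\ge\max(2,\log n),\qquad m=e^{-h}2^n,\qquad t=3nD .
\]

\paragraph{Minors.} We regard $\bits^I$ as a group under coordinatewise multiplication. A \emph{$k$-partition} of $I$ is a map $\pi$ from $I$ to a set of size $k$, usually $[k]$. Its classes may be empty. A random $k$-partition is a uniformly random such map. The \emph{minor} through $a\in\bits^I$ is
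\[
C(\pi,a)=\{a\cdot(\zeta\circ\pi):\zeta\in\bits^k\}.
\]
For fixed $\pi$, these \emph{$\pi$-minors} are the cosets of a subgroup. Each is a cube with one coordinate for each nonempty class, and $\cP_j$ restricts onto the polynomials of degree at most $j$ in those coordinates.

We write $\pi\times\omega$ for the common refinement $i\mapsto(\pi(i),\omega(i))$. A $(\pi\times\omega)$-minor is a union of $\pi$-minors, and also a union of $\omega$-minors. A product of independent random partitions is a random partition. We also view points of $\bits^I$ as $2$-partitions.

\paragraph{Useful Bounds.} In the next fact, part (a) is the Schwartz--Zippel lemma for the cube. Part (b) follows from Bonami's lemma and the Paley--Zygmund inequality~\cite[Chapter 9]{OD}.

\begin{fact}\label{fact:sz}
If $0\ne p\in\cP_d$, then (a) $\Pr[p\neq0]\ge2^{-d}$, and (b) $\Pr[\,|p|\ge\|p\|_2/2\,]\ge 9^{-d}/2$.
\end{fact}

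The following is Cramer's rule, applied to a basis chosen from the given vectors.

\begin{fact}\label{fact:cramer}
Consider a family of $\pm1$ vectors of rank at most $r$. Their linear dependencies are spanned by integer dependencies of length at most $(r+1)!$. Every $\pm1$ vector in their span is a combination of them whose coefficients have absolute sum at most $(r+1)!$.
\end{fact}

\begin{lemma}[Sampling]\label{lem:sample}
Let $G$ be an abelian group of order $L\ge2$, written additively, and let $A\subseteq G^I$ have density $\alpha$. For a uniform $\omega\in G^I$ and an independent random $K$-partition $\nu$, let $F=\Pr_{\psi\in G^K}[\omega+\psi\circ\nu\in A]$. Then $\E F=\alpha$, and for $0<\eps<1$,
\begin{equation}\label{eq:second}
\E F^2\le\alpha^{2/(1+\eps)}+4L\alpha\, e^{-K\eps^2/(4L^2)}.
\end{equation}
Given $H\ge1$ and $0<\gamma<1$, there is $K=(LH/\gamma)^{O(1)}$ for which $\alpha\ge e^{-H}$ implies $\E(F/\alpha-1)^2\le\gamma$, and hence $\Pr[F=0]\le\gamma$.
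\end{lemma}

\begin{proof}
The mean is clear, and $\E F^2=\Pr_{\psi,\omega,\nu}[\omega\in A,\ \omega+\psi\circ\nu\in A]$. Given $\psi$, the coordinates of $\psi\circ\nu$ are independent samples from the empirical distribution of $\psi$. Let $\rho$ be the largest modulus of the mean of a nontrivial character under this distribution. By Fourier expansion, the conditional probability is at most $\|T_{\sqrt\rho}1_A\|_2^2$, where $T$ is the noise operator.

If $\rho\le\eps/L$, the general hypercontractivity theorem~\cite[Chapter 10]{OD} gives $\|T_{\sqrt\rho}1_A\|_2\le\|1_A\|_{1+\eps}$. By Hoeffding's inequality, $\rho>\eps/L$ has probability at most $4Le^{-K\eps^2/(4L^2)}$, and in that case we use the trivial bound $\alpha$. This proves~\eqref{eq:second}. For the last statement take $\eps=\gamma/(8H)$. The first term is then at most $(1+\gamma/2)\alpha^2$, and we choose $K$ to make the second at most $\gamma\alpha^2/2$.
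\end{proof}

For $G=\bits$, the variable $F$ is the density of $A$ in a random minor.

\section{Main Structural Result: Proof of Theorem~\ref{thm:ext}}\label{sec:ext}

Section~\ref{ssec:red} chooses the subset $X'$. Section~\ref{ssec:glue} shows how to glue local polynomials that are consistent on most of the cube. Section~\ref{ssec:good} contains the induction on the degree, and Section~\ref{ssec:finish} completes the proof.

\subsection{Reduction to Redundant Sets}\label{ssec:red}

\begin{definition}
A set $X\subseteq\bn$ is \emph{$h$-redundant} if for every $x\in X$ and every $U\subseteq X$ with $|U|\le m$, the vector $\varphi(x)$ is a signed sum of at most $t$ vectors $\varphi(x')$ with $x'\in X\setminus U$.
\end{definition}

Such a set is also $h'$-redundant for $h'\ge h$. A polynomial in $\cP_d$ either vanishes on it or is nonzero at more than $m$ of its points. In particular, it is empty or has more than $m$ points.

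\begin{lemma}\label{lem:red}
Every $X\subseteq\bn$ has an $h$-redundant subset $X'$ with $|X\setminus X'|\le t^2m$.
\end{lemma}

\begin{proof}
If $m<1$, every set is $h$-redundant, so assume $m\ge1$. Any $t$ distinct points carry a nonzero relation with entries in $\{-1,0,1\}$. Indeed, in that case $t\le2^n$, and the subset sums of their vectors $\varphi(x)$ take at most $(2t+1)^D<2^t$ values.

Delete points that violate the definition one at a time. Call them $x_1,\dots,x_N$, with witnesses $U_1,\dots,U_N$. Suppose $N>t^2m$. In a random $t$-subset of $[N]$, the expected number of pairs $i\neq l$ with $x_l\in U_i$ is at most $t(t-1)m/(N-1)<1$. Choose a subset with no such pair, and a relation on it as above. The earliest point $x_i$ in its support has $\varphi(x_i)$ equal to a signed sum over later points outside $U_i$. This contradicts the choice of $U_i$.
\end{proof}

Taking $h=\log(t^2/\eta)$ reduces Theorem~\ref{thm:ext} to the following statement.

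\begin{proposition}\label{prop:ext}
There is $W(h)=\exp(h^{O(1)})$ with the following property. If $X$ is $h$-redundant and $u:X\to\R$ satisfies all integer relations on $X$ of length at most $W(h)$, then $u=p|_X$ for some $p\in\cP_d$ with $\|p\|_\infty\le W(h)\|u\|_\infty$.
\end{proposition}

\subsection{Gluing Local Polynomials}\label{ssec:glue}

Fix $I\subseteq[n]$ and a finite list of degree bounds in $\{0,\dots,d\}$. A \emph{polynomial map} is a vector-valued function on $\bits^I$ whose components obey these bounds.

\begin{lemma}[Gluing]\label{lem:glue}
There are $H=O(h)$ and $L=h^{O(1)}$, depending only on $h$ and $d$, such that the following holds. Let $a\in\bits^I$, let $R\subseteq\bits^I$ have $\mu(R)\ge1-2^{-d-2}$, and let $P$ be a vector-valued function on $R$. Suppose all but an $e^{-H}$ fraction of the $L$-partitions $\omega$ are designated \emph{admissible}. Suppose each admissible $\omega$ comes with a polynomial map $p_\omega$ that agrees with $P$ on $R\cap C(\omega,a)$.

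Then there is a polynomial map $p$ such that, for all $y$ outside a set of measure less than $e^{-h}$, some admissible $\omega$ has $y\in C(\omega,a)$ and $p(y)=p_\omega(y)$.
\end{lemma}

\begin{proof}
Let $H$ be a sufficiently large constant multiple of $h$.

\emph{Decoding almost every point.} Call a minor \emph{full} if more than a $1-2^{-d}$ fraction of it lies in $R$. By Markov's inequality, a random minor is full with probability at least $3/4$. Let $s=h^{O(1)}$ be the value of $K$ in Lemma~\ref{lem:sample} for the group $\bits$, this $H$, and $\gamma=1/100$. Let $Y$ be the set of $y$ for which $C(\sigma,y)$ is full for fewer than half of the $s$-partitions $\sigma$. Then $\mu(Y)<e^{-H}$. Otherwise, with $F$ the density of $Y$ in a random minor,
\[
\Pr_{\sigma,\,y\in Y}[C(\sigma,y)\text{ is full}]=\E\big[1_{\text{full}}\cdot F/\mu(Y)\big]\ge 3/4-1/10,
\]
which contradicts the definition of $Y$.

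For each $y\notin Y$, independently choose a uniform $\sigma_y$ among the partitions for which $C(\sigma_y,y)$ is full. Let $g(y)$ be the value at $y$ of a polynomial map that agrees with $P$ on $R\cap C(\sigma_y,y)$. This value is unique by Fact~\ref{fact:sz}(a). If there is no such map, or if $y\in Y$, put $g(y)=0$. Thus
\begin{equation}\label{eq:decode}
y\notin Y,\quad \omega\text{ admissible},\quad C(\sigma_y,y)\subseteq C(\omega,a)\qquad\Longrightarrow\qquad g(y)=p_\omega(y).
\end{equation}

\emph{A test that $g$ passes.} For $0\le\ell\le d$, let $g_\ell$ consist of the components of $g$ with degree bound $\ell$. Choose a random $(\ell+1)$-partition $\tau$ and uniform points $v,w$. For $B\subseteq[\ell+1]$, let $y^B$ equal $w$ on $\tau^{-1}(B)$ and $v$ elsewhere. Put
\[
\Delta(\tau,v,w)=\sum_B(-1)^{|B|}g_\ell(y^B).
\]
This alternating sum annihilates polynomials of degree at most $\ell$, since each monomial misses a class of $\tau$. It also vanishes if $v=w$ on some class. Otherwise the points $y^B$ are distinct.

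Let $L=4(d+1)!\,s^{2^{d+1}}$. When the $y^B$ are distinct and outside $Y$, form
\[
\omega=\tau\times(av)\times(aw)\times\prod_B\sigma_{y^B},
\]
and pad it with an independent random partition to make it an $L$-partition. The minor $C(\omega,a)$ contains every $C(\sigma_{y^B},y^B)$. The law of $\omega$ on this event is at most $2^{2^{\ell+1}}$ times the uniform law. Each $y^B$ is uniform, so~\eqref{eq:decode} gives $\Pr[\Delta\ne0]=O(e^{-H})$.

Apply the same reasoning to $(ay)\times\sigma_y$ for a uniform $y$. With probability $1-O(e^{-H})$, some admissible $\omega$ has $y\in C(\omega,a)$ and $g(y)=p_\omega(y)$. Fix the partitions $\sigma_y$ so that all $d+2$ of these failure probabilities are $O(e^{-H})$. It remains to approximate $g$ by a polynomial map.

\emph{From the test to a polynomial.} Write $y^{\oplus J}$ for $y$ with the coordinates in $J$ flipped, and put $\partial_Sg(y)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}g(y^{\oplus J})$. Let $|S|=\ell+1$. Condition on $\tau$ being injective on $S$, which has probability $\Omega(1)$. Then
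\[
\partial_Sg_\ell(v)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\Delta(\tau,v^{\oplus J},w),
\]
because the terms with $B\neq\emptyset$ cancel. Hence $\Pr_v[\partial_Sg_\ell(v)\ne0]=O(e^{-H})$.

For points $x,y$, let $\mathbf 1_S=\prod_{i\in S}(1-x_iy_i)/2$. We have $g_\ell(y)=\sum_S\mathbf 1_S\,\partial_Sg_\ell(x)$. Grouping the sets of size greater than $\ell$ by their $\ell+1$ largest elements gives
\[
g_\ell(y)=\sum_{|S|\le\ell}\mathbf 1_S\,\partial_Sg_\ell(x)+\sum_{|S|=\ell+1}\mathbf 1_S\,\partial_Sg_\ell(y_{<\min S},x_{\ge\min S}).
\]
For independent uniform $x,y$, the second sum is nonzero with probability $O(n^{d+1}e^{-H})$. For fixed $x$, the first sum has degree at most $\ell$ in $y$. Fix the best $x$ for each $\ell$. This gives a polynomial map that equals $g$ outside a set of measure $O(n^{d+1}e^{-H})$. Since $h\ge\log n$, the total exceptional measure is less than $e^{-h}$.
\end{proof}

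\subsection{Uniqueness on Random Minors}\label{ssec:good}

Fix an $h$-redundant set $X$. We will work in spaces of polynomials from which the equations of $X$ have been removed.

\begin{definition}
A \emph{frame} is a set $T\subseteq[n]$ together with a family $\cA$ of subsets of $T$. Put $I=[n]\setminus T$, and for $-1\le j\le d$ let
\[
M_j=\mathrm{span}\{\chi_S:|S|\le j,\ S\cap T\in\cA\}.
\]
The space $M_j$ is \emph{faithful} if no nonzero element of it vanishes on $X$.
\end{definition}

Write $x=(z,y)$ with $z\in\bits^T$ and $y\in\bits^I$. An element of $M_j$ has the form $p=\sum_{A\in\cA,\,|A|\le j}\chi_A(z)c_A(y)$ with $\deg c_A\le j-|A|$. We identify it with the polynomial map $(c_A)_A$ on $\bits^I$. We use the following terms.
\begin{itemize}
\item $p$ \emph{vanishes} at $y$ if $p(z,y)=0$ for all $z$, that is, if every $c_A(y)$ is zero.
\item $p$ is \emph{null} at $y$ if $p(z,y)=0$ for all $z$ with $(z,y)\in X$.
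\item A minor of $\bits^I$ is \emph{$j$-good} if every $p\in M_j$ that is null on it vanishes on it.
\item $\delta_j(\pi)$ is the fraction of $\pi$-minors that are not $j$-good.
\end{itemize}

We first show how uniqueness in degree $j-1$ carries information in degree $j$ from one minor to another. Let $\pi$ be a $k$-partition and $a,y\in\bits^I$. For $0\le i\le k$, let $y^i$ equal $y$ on the first $i$ classes and $a$ on the rest. Let $R_j(\pi,a)$ be the set of $y$ for which all the minors $C(\pi,y^i)$ are $(j-1)$-good. This set is a union of $\pi$-minors. If $v$ is fixed, $a$ is uniform and $y=av$, then each $y^i$ is uniform. Therefore
\begin{equation}\label{eq:reach}
\Pr_a[av\notin R_j(\pi,a)]\le 2k\,\delta_{j-1}(\pi)\qquad\text{for every }v.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $y\in R_j(\pi,a)$, and let $p\in M_j$ be null on $C(\pi\times(ay),a)$. Then $p$ vanishes on $C(\pi,a)$ if and only if it vanishes on $C(\pi,y)$.
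\end{lemma}

When applying the lemma, note that $y\in C(\pi\times\omega,a)$ implies $C(\pi\times(ay),a)\subseteq C(\pi\times\omega,a)$.

\begin{proof}
Every $C(\pi,y^i)$ lies in $C(\pi\times(ay),a)$, so $p$ is null on it. Two consecutive minors in this sequence are either equal, or are the halves $\zeta'=\zeta''$ and $\zeta'=-\zeta''$ of a minor obtained by splitting one class in two.

Suppose $p$ vanishes on the half $\zeta'=\zeta''$. On the larger minor, write a component of $p$ as $c=q_0+q_1\zeta'+q_2\zeta''+q_3\zeta'\zeta''$, where the $q_i$ depend on the other coordinates. Then $q_0=-q_3$ and $q_2=-q_1$, so
\[
c=(\zeta'-\zeta'')(q_1-q_3\zeta').
\]
Thus $p=(\zeta'-\zeta'')p'$ on the larger minor, for some $p'\in M_{j-1}$. On the other half $\zeta'-\zeta''\neq0$, so $p'$ is null there. That half is $(j-1)$-good, so $p'$ and $p$ vanish on it. The roles of the halves are symmetric, and the lemma follows by moving along the sequence.
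\end{proof}

The next proposition passes from global to local uniqueness. The factor $k$ in its conclusion pays for the union bound in~\eqref{eq:reach}.

\begin{proposition}\label{prop:good}
For every $0<\gamma<1$ there is $C=C(d,\gamma)$ such that the following holds. Suppose $-1\le j\le d$, $|T|\le h$, and $M_j$ is faithful. Then for some $k\le h^C$, a random $k$-partition $\pi$ satisfies $k\,\delta_j(\pi)\le\gamma$ with probability at least $1-\gamma$.
\end{proposition}

\begin{proof}
We use induction on $j$, and allow implied constants to depend on $\gamma$. Since $M_{-1}=0$, the case $j=-1$ is trivial. Let $j\ge0$, and let $\beta>0$ be a small constant chosen at the end. Apply the inductive hypothesis with $\beta$ in place of $\gamma$, obtaining $k=h^{O(1)}$. Let $H$ and $L$ come from Lemma~\ref{lem:glue} with $h+k$ in place of $h$.

In Steps 1 and 2, fix a $k$-partition $\pi$ and a point $a$ such that $R=R_j(\pi,a)$ has measure at least $1-2^{-d-2}$. Let $V$ be the space of restrictions of the maps in $M_j$ to $C(\pi,a)$. Its dimension is at most $b=(h+k+1)^d$. For $\omega:I\to\Z_L$, put $E_\omega=C(\pi\times\omega,a)$. Let $V_\omega\subseteq V$ consist of the restrictions of those $p\in M_j$ that are null on $E_\omega$.

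\medskip
\emph{Step 1: every nonzero $w\in V$ satisfies $\Pr_\omega[w\notin V_\omega]>e^{-H}$.}
Suppose $w$ does not. Call $\omega$ admissible if $w\in V_\omega$, and then choose $p_\omega\in M_j$ that is null on $E_\omega$ and restricts to $w$. If $\omega,\omega'$ are admissible and $y\in R\cap E_\omega\cap E_{\omega'}$, then Lemma~\ref{lem:transport} shows that $p_\omega-p_{\omega'}$ vanishes at $y$. So there is a single function $P$ on $R$ that agrees with each $p_\omega$ on $R\cap E_\omega$.

Since $C(\omega,a)\subseteq E_\omega$, Lemma~\ref{lem:glue} gives $p\in M_j$ and an exceptional set of measure less than $e^{-h-k}$. At every other $y$ we have $p(y)=p_\omega(y)$ for an admissible $\omega$ with $y\in E_\omega$, so $p$ is null at $y$. Hence $p$ is nonzero at fewer than $m$ points of $X$. Redundancy and faithfulness give $p=0$.

A $\pi$-minor has at most $2^k$ points, and $e^{-h-k}<2^{-k}\mu(R)$. So some $\pi$-minor $C(\pi,y)\subseteq R$ has no exceptional point, and $P=0$ on it. Choose an admissible $\omega$ with $y\in E_\omega$. Then $C(\pi,y)\subseteq E_\omega$, so $p_\omega$ vanishes on $C(\pi,y)$. Lemma~\ref{lem:transport} gives $w=0$, a contradiction.

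\medskip
\emph{Step 2: one larger minor excludes every nonzero $w$.}
Parametrize $\bits^T\times E_\omega$ by $N=|T|+kL$ bits. The subspace $V_\omega$ is determined by two pieces of data. One is the set of nonempty classes of $\pi\times\omega$. The other is the span of the vectors of monomials of degree at most $d$, evaluated at the parameters in $\bits^N$ that map into $X$. This span has a basis consisting of at most $(N+1)^d$ such vectors. So $V_\omega$ takes at most $Q=\exp(h^{O(1)})$ values, where $Q$ depends only on $h,k,d$.

Call a subspace \emph{popular} if $V_\omega$ equals it with probability at least $e^{-H}/Q$. By Step 1, the popular subspaces have intersection $\{0\}$. Hence at most $b$ of them already have intersection $\{0\}$. Apply Lemma~\ref{lem:sample} to each of these, with group $\Z_L$, density bound $e^{-H}/Q$ and error $\beta/b$. We obtain $K=h^{O(1)}$ with the following property. With probability at least $1-\beta$ over $\omega$ and a random $K$-partition $\nu$, each chosen subspace equals $V_{\omega+\psi\circ\nu}$ for some $\psi$.

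The minor $C^*=C(\pi\times\omega\times\nu,a)$ contains every $E_{\omega+\psi\circ\nu}$. On this event, therefore, any $p\in M_j$ that is null on $C^*$ vanishes on $C(\pi,a)$. By Lemma~\ref{lem:transport} it vanishes on $R\cap C^*$. If $R$ contains more than a $1-2^{-d}$ fraction of $C^*$, then Fact~\ref{fact:sz}(a) shows that $C^*$ is $j$-good.

\medskip
\emph{Step 3: averaging over $\pi$ and $a$.}
With probability at least $1-\beta$, we have $k\delta_{j-1}(\pi)\le\beta$. For such $\pi$, apply~\eqref{eq:reach} and Markov's inequality. The probability over $a$ that $\mu(R)<1-2^{-d-2}$ is at most $2^{d+3}\beta$. For fixed $\omega,\nu$, the probability over $a$ that $R$ misses at least a $2^{-d}$ fraction of $C^*$ is at most $2^{d+1}\beta$. Together with Step 2, this shows that a random $k_0$-partition $\pi_0$, where $k_0=kLK=h^{O(1)}$, satisfies
\[
\E\,\delta_j(\pi_0)\le2^{d+4}\beta .
\]

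\emph{Step 4: error reduction.}
Let $\pi'$ be any partition. Let $Y$ be the union of the $\pi'$-minors that are not $j$-good, and put $\alpha=\mu(Y)=\delta_j(\pi')$. Let $\sigma$ be a random $s$-partition. By Fact~\ref{fact:sz}(a), a $(\pi'\times\sigma)$-minor is $j$-good if $Y$ has density less than $2^{-d}$ in it. This density is an average of the densities in $\sigma$-minors. Markov's inequality, convexity, and~\eqref{eq:second} with $\eps=1/3$ give
\[
\E_\sigma\,\delta_j(\pi'\times\sigma)\le4^d\big(\alpha^{1/2}+8e^{-s/144}\big)\alpha .
\]
Choose a constant $s\ge2$, and then a constant $0<\delta_*\le\gamma$, so that the right side is at most $\alpha/s^2$ whenever $\alpha\le\delta_*$.

Let $\pi_{i+1}=\pi_i\times\sigma_i$, with independent random $s$-partitions $\sigma_i$. The process $Z_i=s^{2i}\delta_j(\pi_i)$, stopped when it first exceeds $\delta_*$, is a nonnegative supermartingale. It exceeds $\delta_*$ with probability at most $2^{d+4}\beta/\delta_*$, and we choose $\beta$ to make this at most $\gamma$. Let $i$ be least with $s^i\ge k_0$. Then $\pi_i$ is a random $k'$-partition with $k'=k_0s^i\le sk_0^2$. With probability at least $1-\gamma$, it satisfies $k'\delta_j(\pi_i)\le Z_i\le\gamma$.
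\end{proof}

\subsection{Completing the Proof}\label{ssec:finish}

The following lemma plays the role of the effective basis theorem in~\cite{DK}.

\begin{lemma}\label{lem:frame}
If $X$ is $h$-redundant, there is a frame with $|T|\le h^{O(1)}$ such that $M_d$ is faithful and $M_d|_X=\cP_d|_X$.
\end{lemma}

\begin{proof}
Start with $T=\emptyset$ and $\cA=\{\emptyset\}$, so that $M_d=\cP_d$. We proceed through $j=0,\dots,d$. Suppose that $|T|\le h^{O(1)}$, that $M_d|_X=\cP_d|_X$, and that $M_{j-1}$ is faithful. We construct a frame with the same properties in which $M_j$ is faithful.

Let $\mathcal N=\{p\in M_j:p|_X=0\}$. Apply Proposition~\ref{prop:good} in degree $j-1$, with $\max(h,|T|)$ in place of $h$ and $\gamma=2^{-d-2}$. By~\eqref{eq:reach}, there are a $k$-partition $\pi$ with $k=h^{O(1)}$ and a point $a$ such that $\mu(R_j(\pi,a))>1-2^{-d}$. Elements of $\mathcal N$ are null everywhere. By Lemma~\ref{lem:transport} and Fact~\ref{fact:sz}(a), they are determined by their restrictions to $C(\pi,a)$. So $b=\dim\mathcal N\le(|T|+k+1)^d=h^{O(1)}$.

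Every nonzero element of $\mathcal N$ has degree exactly $j$. By Gaussian elimination, there are sets $S_1,\dots,S_b$ of size $j$ and a basis $g_1,\dots,g_b$ of $\mathcal N$ with $\widehat{g_i}(S_l)=1$ for $i=l$ and $0$ otherwise. Define
\[
T'=T\cup S_1\cup\dots\cup S_b,\qquad \cA'=\{S\subseteq T':S\cap T\in\cA\}\setminus\{S_1,\dots,S_b\}.
\]
The new space $M'_j$ consists of the elements of $M_j$ whose coefficients at $S_1,\dots,S_b$ are zero. It meets $\mathcal N$ trivially, so it is faithful. It also contains each $\chi_{S_i}-g_i$.

A monomial of $M_d$ that is missing from $M'_d$ has the form $\chi_{S_i}\chi_S$, with $S\cap T'=\emptyset$ and $|S|\le d-j$. On $X$ it equals $(\chi_{S_i}-g_i)\chi_S$, which lies in $M'_d$. Hence $M'_d|_X=\cP_d|_X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Take the frame from Lemma~\ref{lem:frame}. Proposition~\ref{prop:good}, with $\max(h,|T|)$ in place of $h$, gives a $k$-partition $\pi$ with $k=h^{O(1)}$ and $\delta_d(\pi)\le9^{-d}/4$. Let $R$ be the union of the $d$-good $\pi$-minors. Let $L$ come from Lemma~\ref{lem:glue}, and put
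\[
r=(|T|+kL+1)^d,\qquad W_1=(t+1)+2\sqrt D\,(r+1)!\ \le\ \exp(h^{O(1)}).
\]
We take $W(h)$ to be this upper bound on $W_1$.

Let $E$ be a minor with at most $kL$ classes. The vectors $\varphi(x)$ for $x\in\bits^T\times E$ have rank at most $r$. By Fact~\ref{fact:cramer}, $u$ satisfies every relation on $X\cap(\bits^T\times E)$. So it agrees there with an element of $\cP_d$, and hence with an element of $M_d$. Call such an element a \emph{local solution} on $E$.

On a $d$-good minor, all local solutions coincide as maps. Their values on the $d$-good $\pi$-minors define a function $P$ on $R$. Fix any $a$, and for every $L$-partition $\omega$ let $p_\omega$ be a local solution on $C(\pi\times\omega,a)$. This minor is a union of $\pi$-minors, so $p_\omega$ agrees with $P$ on its intersection with $R$. Lemma~\ref{lem:glue} gives $p\in M_d$ that equals $u$ outside a set $U\subseteq X$ of fewer than $m$ points. By redundancy, each $x\in U$ is expressed through $X\setminus U$ by an integer relation of length at most $t+1$. Both $p$ and $u$ satisfy this relation, so $p=u$ on all of $X$.

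It remains to bound $p$. Let $C$ be a $d$-good $\pi$-minor and $x\in\bits^T\times C$. As a functional on $M_d$, evaluation at $x$ lies in the span of the evaluations on $X\cap(\bits^T\times C)$. In the monomial basis these are $\pm1$ vectors of rank at most $r$. Hence $|p(x)|\le(r+1)!\,\|u\|_\infty$ by Fact~\ref{fact:cramer}. This holds outside a set of measure at most $9^{-d}/4$, so Fact~\ref{fact:sz}(b) gives $\|p\|_2\le2(r+1)!\,\|u\|_\infty$. Finally, $\|p\|_\infty\le\sqrt D\,\|p\|_2$.
\end{proof}

\section{Applications to Chow Parameters}\label{sec:apps}

Fix a Boolean function $f$. Call $\lambda:\bn\to[0,1]$ \emph{balanced} if $\sum_x\lambda(x)f(x)\varphi(x)=0$. A function defined on a subset is extended by zero. The map $\xi\mapsto(1-2\xi)f$ is a bijection from the balanced $\{0,1\}$-valued functions to $[f]_d$.

\subsection{Existence of a Fractional Solution}

We first show that a polynomial takes most of its values on few scales.

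\begin{lemma}\label{lem:scales}
There are an integer $J=h^{O(1)}$ and $W_0=\exp(h^{O(1)})$ such that, for all $W\ge W_0$ and $p\in\cP_d$, at most $J$ of the sets $A_l=\{x:W^{-l-1}<|p(x)|\le W^{-l}\}$, $l\in\Z$, have measure at least $e^{-h}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, there is $k=h^{O(1)}$ such that a random minor with $k$ classes meets any given set of measure at least $e^{-h}$ with probability at least $1/2$. Put $r=(k+1)^d$, $W_0=(r+1)!$ and $J=4r$. It suffices to show that each such minor meets at most $2r$ of the sets $A_l$.

Otherwise it contains $r+1$ points from sets whose indices are distinct and of equal parity. Order them by increasing $|p|$. Consecutive values then have ratio greater than $W$. The vectors $\varphi(x)$ on the minor have rank at most $r$, so one of these $r+1$ vectors lies in the span of its predecessors. This contradicts Fact~\ref{fact:cramer}.
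\end{proof}

\begin{proposition}\label{prop:core}
There is $\theta(h)=\exp(-h^{O(1)})$ such that the following holds. For every Boolean $f$ there are an $h$-redundant set $X$, possibly empty, a set $B$ disjoint from $X$ with $\mu(B)\le n^{O(1)}e^{-h}$, and $q\in\cP_d$, such that:
\begin{itemize}
\item[(i)] $q=0$ on $X$, and $fq>0$ outside $X\cup B$;
\item[(ii)] there is a balanced $\lambda:X\to[\theta(h),1/2]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $W=\max(W_0,2W(h))$ and $\delta=W^{-J}$. Obtain $X_0$ by applying Lemma~\ref{lem:red} to $\bn$. Given an $h$-redundant set $X_i$, call $p\in\cP_d$ an \emph{almost separator} if $\max_{X_i}|p|=1$ and $fp<-\delta$ at no more than $m$ points of $X_i$. If $X_i$ is empty or has no almost separator, stop and put $X=X_i$.

Otherwise let $p$ be an almost separator. By Lemma~\ref{lem:scales}, some $A_l$ with $0\le l\le J$ has fewer than $m$ points. Put $\tau=W^{-l}\in[\delta,1]$. Obtain $X_{i+1}$ by applying Lemma~\ref{lem:red} to $\{x\in X_i:|p(x)|\le\tau/W\}$. By Proposition~\ref{prop:ext}, some $p'\in\cP_d$ equals $p$ on $X_{i+1}$ and has $\|p'\|_\infty\le\tau/2$. (If $X_{i+1}$ is empty, take $p'=0$.)

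The polynomial $q_i=p-p'$ vanishes on $X_{i+1}$. It is nonzero and has the sign of $p$ wherever $|p|\ge\tau$. Hence $fq_i>0$ at all but $(t^2+2)m$ points of $X_i\setminus X_{i+1}$. Also, $q_i$ does not vanish on all of $X_i$, so $\dim\cP_d|_{X_{i+1}}<\dim\cP_d|_{X_i}$. The process therefore stops within $D$ rounds. Let $B$ consist of the exceptional points of all rounds and the complement of $X_0$. Then $q=\sum_i\zeta^iq_i$ satisfies (i) for small enough $\zeta>0$.

For (ii), assume $X\neq\emptyset$ and put $\theta=\delta e^{-h}/4$. If no $\lambda\in[\theta,1/2]^X$ is balanced, convex separation gives $p\in\cP_d$ with $\sum_X\lambda fp>0$ for every such $\lambda$. Normalize so that $\max_X|p|=1$. Since $p$ is not an almost separator, $fp<-\delta$ at more than $m$ points of $X$. Take $\lambda=1/2$ at those points and $\lambda=\theta$ elsewhere on $X$. Then $\sum_X\lambda fp\le-m\delta/2+\theta2^n<0$, a contradiction.
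\end{proof}

\subsection{Rounding: Proof of Theorem~\ref{thm:main}}\label{ssec:round}

Choose $C_0\ge1$ so that $W(h)$ and $1/\theta(h)$ are at most $\exp(h^{C_0})$. In this subsection and the next, $n$ is large and
\[
h=n^{1/(2C_0)},\qquad c=1/(4C_0).
\]
Then $e^h$, $W(h)$ and $1/\theta(h)$ are at most $e^{\sqrt n}$. The set $B$ in Proposition~\ref{prop:core} has $\mu(B)<2^{-n^c}$.

\begin{proposition}[Local Limit Estimate]\label{prop:llt}
Let $X$ be nonempty and $h$-redundant, let $\theta=e^{-2\sqrt n}$, and let $\lambda:X\to[\theta,1-\theta]$ be balanced. Choose $\xi\in\{0,1\}^X$ with independent coordinates and $\E\,\xi=\lambda$. Then $\xi$ is balanced with probability at least $2^{-2nD}$.
\end{proposition}

\begin{proof}
Give $V=\cP_d|_X$ the Euclidean structure of $\R^X$, and let $\Lambda=V\cap\Z^X$. The monomials span $V$, lie in $\Lambda$, and have norm at most $2^{n/2}$. So $\Lambda$ is a full lattice in $V$ of covolume at most $2^{nD/2}$. Write $\mathrm e(s)=e^{2\pi is}$. By orthogonality of characters, the desired probability is the average over $p\in V/\Lambda$ of
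\[
\Phi(p)=\E\,\mathrm e\Big(\sum_{x}\xi(x)f(x)p(x)\Big)=\prod_{x\in X}\E\,\mathrm e\big((\xi(x)-\lambda(x))f(x)p(x)\big).
\]
The second equality holds because $\lambda$ is balanced. Put
\[
v_x=\lambda(x)(1-\lambda(x))\ge\theta/2,\qquad Q(p)=\sum_xv_xp(x)^2,\qquad \mathfrak M=\{p\in V:Q(p)\le nD\}.
\]
Let $\langle s\rangle$ be the distance from $s$ to the nearest integer.

Suppose $\sum_xv_x\langle p(x)\rangle^2\le nD$. Then $\langle p(x)\rangle$ exceeds $\sqrt{2nD/(\theta m)}$ at no more than $m$ points. By redundancy,
\begin{equation}\label{eq:sup}
\langle p(x)\rangle\le t\sqrt{2nD/(\theta m)}\le2^{-n/3}\qquad\text{for all }x\in X.
\end{equation}
The same argument gives $|p(x)|\le2^{-n/3}$ on $X$ for $p\in\mathfrak M$. In particular, $\mathfrak M$ maps injectively into $V/\Lambda$.

\emph{Outside $\mathfrak M+\Lambda$.} Suppose again that $\sum_xv_x\langle p(x)\rangle^2\le nD$. Let $u(x)$ be $p(x)$ minus its nearest integer. For an integer relation $a$ of length at most $W(h)$, the number $\sum_xa_xu(x)$ is an integer. By~\eqref{eq:sup} its modulus is less than $1$, so it is zero. Proposition~\ref{prop:ext} gives $u\in V$. Thus $u\in\mathfrak M$ and $p-u\in\Lambda$. It follows that every $p\notin\mathfrak M+\Lambda$ satisfies
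\[
|\Phi(p)|=\prod_x\big(1-4v_x\sin^2(\pi p(x))\big)^{1/2}\le\exp\Big(-8\sum_xv_x\langle p(x)\rangle^2\Big)\le e^{-8nD}.
\]

\emph{Inside $\mathfrak M$.} Taylor expansion gives
\[
\Phi(p)=\exp\Big(-2\pi^2Q(p)+O\Big(\sum_xv_x|p(x)|^3\Big)\Big),
\]
and the error term is $O(nD2^{-n/3})$. So $\mathrm{Re}\,\Phi(p)\ge\frac12e^{-2\pi^2Q(p)}$ on $\mathfrak M$. The unit ball of $V$ has volume at least $D^{-D/2}\ge2^{-nD/2}$, and $Q\le1/4$ on it. Hence $\mathfrak M$ contributes $\Omega(2^{-nD})$ to the real part of the average. Subtracting $e^{-8nD}$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\eps_d(f)\ge2^{-n^c}$, and apply Proposition~\ref{prop:core}. If $X$ were empty, $f$ would equal $\sign(q)$ outside $B$, which is impossible. So $|X|>m$. Apply Proposition~\ref{prop:llt} to the function $\lambda$ from part (ii). Each outcome $\xi$ has probability at most $(1-\theta(h))^m$. Therefore
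\[
|[f]_d|\ge2^{-2nD}e^{\theta(h)m}\ge2^{-2nD}\exp\big(2^ne^{-2\sqrt n}\big)\ge2^{2^{0.99n}}.\qedhere
\]
\end{proof}

\subsection{Counting: Proof of Theorem~\ref{thm:count}}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For $p\in\cP_d$, give each Boolean function $g$ the probability
\[
\prod_x\frac1{1+e^{-g(x)p(x)}}=\prod_x\frac{e^{g(x)p(x)/2}}{2\cosh(p(x)/2)}.
\]
This is constant on $[f]_d$, so $|[f]_d|\le\prod_x(1+e^{-f(x)p(x)})$. The upper bound follows.

For the lower bound, let $H_2$ be the binary entropy function. We have
\[
\log_2(1+e^{-s})=\max_{0\le\lambda\le1}\big(H_2(\lambda)-\lambda s/\log2\big).
\]
The minimax theorem then gives a balanced $\lambda^*:\bn\to[0,1]$ with $\E\,H_2(\lambda^*)=\cL_d(f)$. Take $X,B,q,\lambda$ from Proposition~\ref{prop:core}. We will move $\lambda^*$ onto $X$ at small cost.

Let $\lambda'$ be the balanced function $X\to[0,1]$ closest to $\lambda^*$ in Euclidean norm. It exists because $0$ is balanced. The constraints are linear, so there is a Lagrange multiplier $p\in\cP_d$ such that, on $X$, the function $\lambda'$ is $\lambda^*-fp$ truncated to $[0,1]$.

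Put $\psi=(\lambda^*-\lambda')f$. Where $\psi$ is nonzero, it satisfies $\psi p>0$ on $X$ and $\psi q>0$ outside $X\cup B$. For small $\zeta>0$, the degree-$d$ PTF $f_0=\sign(q+\zeta p)$ thus satisfies $0\le f_0\psi\le1$ outside $B$. So $g=f_0-\psi1_{B^c}$ takes values in $[-1,1]$.

All degree-$d$ Chow parameters of $\psi$ are zero. Hence those of $f_0$ and $g$ are within distance $\|\psi1_B\|_2\le\sqrt{\mu(B)}=o(1)$. Theorem~\ref{thm:DK} gives, uniformly in $f$,
\[
\E|\lambda^*-\lambda'|\le\E|f_0-g|+\mu(B)=o(1).
\]

Let $\lambda''=(1-1/n)\lambda'+\lambda/n$. It is balanced and supported on $X$, where its values lie in $[e^{-2\sqrt n},1-e^{-2\sqrt n}]$. By uniform continuity of $H_2$, the number $\mathcal H=\E\,H_2(\lambda'')$ is at least $\cL_d(f)-o(1)$. If $X$ is empty, then $\mathcal H=0$ and we are done.

Otherwise sample $\xi$ from $\lambda''$ as in Proposition~\ref{prop:llt}, and let $P(\xi)$ be the probability of the outcome. The variable $-\log_2P(\xi)$ has mean $2^n\mathcal H$. It is a sum of at most $2^n$ independent terms in $[0,n]$. By Hoeffding's inequality, it is below $2^n\mathcal H-2^{3n/4}$ with probability at most $\exp(-2^{n/2}/n^2)\le2^{-2nD-1}$. The remaining balanced outcomes have total probability at least $2^{-2nD-1}$, and each has $\log_2P(\xi)\le-2^n\mathcal H+2^{3n/4}$. Hence
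\[
\log_2|[f]_d|\ge2^n\mathcal H-2^{3n/4}-2nD-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The logistic loss is at least $1$ wherever $f\ne\sign(p)$, so $\cL_d(f)\ge\eps_d(f)$. This gives the first statement and the ``only if'' direction. Conversely, suppose $f_n$ is $o(1)$-close to a degree-$d$ PTF. By Parseval's identity and Theorem~\ref{thm:DK}, every member of $[f_n]_d$ is $o(1)$-close to the same PTF. There are $2^{o(2^n)}$ such functions.
\end{proof}

\subsection{Lower Bound: Proof of Theorem~\ref{thm:lower}}

We use a theorem of Podolskii~\cite{Pod}, due to H{\aa}stad~\cite{Has} when $\ell=1$. For each fixed $\ell\ge1$, some degree-$\ell$ PTF on $k$ variables has the property that every integer polynomial of degree at most $\ell$ representing it has coefficients of absolute sum $k^{\Omega(k^\ell)}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=d-1$. A \emph{circuit} is a minimal set $Y\subseteq\bits^k$ carrying a nonzero degree-$\ell$ relation $a$. This relation has full support and is unique up to scaling. Normalize it to have coprime integer entries. Choose the circuit that maximizes $M=\|a\|_\infty$.

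\emph{The number $M$ is large.} Let $F$ be Podolskii's function, and let $N$ be the dimension of $\cP_\ell$ on $k$ variables. The polyhedron $\{p\in\cP_\ell:Fp\ge1\}$ is nonempty and contains no line, so it has a vertex $p$. Then $|p|=1$ at $N$ points whose evaluation functionals form a basis. Every other evaluation is a combination of these with coefficients of modulus at most $M$. So $\|p\|_\infty\le NM$. Rounding the coefficients of $Np$ gives an integer representation of $F$ with absolute sum $O(N^3M)$. Thus $M\ge k^{\Omega(k^\ell)}$. Choose $k=O((n/\log n)^{1/\ell})$ so that $M>2^n$. For large $n$ we have $k<n$.

\emph{No set $Y\cup\{x\}$ carries a nonzero degree-$d$ relation.} Suppose $b$ is one. Its support has at least three points, so it contains distinct $y,y'\ne x$. No three points of the cube are collinear, so some affine function $\alpha$ vanishes at $x$ and $y$ but not at $y'$. Then $\alpha b$ is a nonzero degree-$\ell$ relation on $Y\setminus\{y\}$, contradicting minimality.

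It follows that for each $x\notin Y$, some polynomial in $\cP_d$ vanishes on $Y$ but not at $x$. A generic combination $q$ of these has zero set exactly $Y$. For $y\in\bits^k$, $s\in\bits$ and $w\in\bits^{n-k-1}$, define
\[
f(y,s,w)=\begin{cases}\sign(q(y))&\text{if }y\notin Y,\\ s\cdot\sign(a_y)&\text{if }y\in Y.\end{cases}
\]

For each fixed $w$, the vector $(sa_y)$ is a degree-$d$ relation on $Y\times\bits\times\{w\}$ whose signs agree with $f$. So every degree-$d$ PTF errs somewhere on this set. Hence $\eps_d(f)\ge2^{-k-1}$.

Finally, let $\xi$ be balanced and $\{0,1\}$-valued. Testing against $q$ shows that $\xi$ is supported on $y\in Y$. Put $n_\pm(y)=\sum_w\xi(y,\pm1,w)$. Testing against polynomials in $y$ shows that $\sign(a_y)(n_+(y)-n_-(y))$ is a degree-$d$ relation on $Y$, so $n_+=n_-$. Testing against $s\,p(y)$ with $\deg p\le\ell$ then shows that $\sign(a_y)n_+(y)$ is a degree-$\ell$ relation on $Y$. It is therefore an integer multiple of $a$. Its entries have modulus at most $2^n<M$, so it is zero. Thus $\xi=0$ and $[f]_d=\{f\}$.
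\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

For fixed $d$, a Boolean function that is determined by its degree-$d$ Chow parameters differs from a degree-$d$ PTF on at most a stretched exponentially small fraction of the cube. We have not found the optimal exponent in Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} shows that it is at most $1/(d-1)$ for $d\ge2$, while our proof loses a polynomial at each degree.

Two further questions remain. The first is the true size of the error term in Theorem~\ref{thm:count}. The second is how fast $d$ may grow with $n$ before the conclusion $\eps_d(f)=o(1)$ fails, if it ever does. Anthony~\cite{Ant} shows that for $d$ slightly below $n/2$, almost every Boolean function has $[f]_d=\{f\}$ without being a degree-$d$ PTF.

\end{document}
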